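# The Sharp Coherence Threshold for Recovery of Generic Block-Sparse Representations from Noisy Observations via Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sparsity and noise levels at which block-coherence guarantees that block orthogonal matching pursuit (BOMP) finds the support of a generic signal. For $K$ active blocks of length $d$, the condition of Fang and Li requires $(2K-1)d\mu_{\rm B}<1$. We take the support and the block directions to be random, and leave the dictionary and the block magnitudes arbitrary. For orthonormal blocks and every $d\ge3$, the asymptotic recovery condition becomes
$$\kappa_dKd\mu_{\rm B}+\frac{\omega}{x_{\rm b,min}}<1,\qquad \kappa_d=\frac{\Gamma(d/2)}{2\sqrt\pi\,\Gamma((d+1)/2)}\sim\frac1{\sqrt{2\pi d}},$$
where $\omega/x_{\rm b,min}$ is their noise-to-signal ratio. The guaranteed sparsity grows by the factor $2/\kappa_d\ge8$, without any restricted isometry or spectral norm assumption. A matching construction shows that both coefficients in the condition are optimal.

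## I. Introduction

Identifying the few dictionary atoms that explain a noisy observation is a basic task in compressed sensing and regression. Orthogonal matching pursuit (OMP) does this greedily, and coherence conditions for its success were obtained in [2], [3]. When atoms are active in blocks, the corresponding algorithm is BOMP. Eldar, Kuppinger and Bölcskei [4] analyzed it without noise. Fang and Li [1] and Ben-Haim and Eldar [5] treated noisy measurements. All three block results need $(d-1)\nu+(2K-1)d\mu_{\rm B}<1$. Guarantees based on the block restricted isometry constant need $\delta_{K+1}<1/\sqrt{K+1}$ [6], [7].

Fang and Li suggested that a probabilistic analysis would relax their condition. Such analyses exist for convex programs [9], [10]. Greedy algorithms are harder to treat, because the set of blocks already chosen depends on the signal. The bounds for simultaneous OMP in [8], [9] pay a factor $2^K$ for this dependence, so they need $d$ to be at least of order $K$. The scalar results in [11], [12] rely on decaying coefficients.

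In this paper we find the exact threshold for every fixed block length $d\ge3$, and for a wide range of growing $d$, with arbitrary magnitudes and adversarial noise. The proof bounds the wrong correlations simultaneously over all sets that BOMP might have chosen, without a union bound over those sets.

## II. Problem Formulation

The observation is
$$y=Ax+w,$$
where $A=[A_1\ \cdots\ A_L]\in\mathbb R^{m\times n}$ has unit-norm columns, each $A_l$ has $d$ columns, and $n=Ld$. The blocks $x_l\in\mathbb R^d$ are nonzero exactly on a set $S$ of size $K$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

The block-coherence is $\mu_{\rm B}=d^{-1}\max_{i\ne j}\|A_i^TA_j\|$. The sub-coherence $\nu$ is the largest absolute inner product between distinct columns of one block. Put
$$a=1-(d-1)\nu,\qquad b=d\mu_{\rm B},$$
and assume $a,b>0$. By Gershgorin's theorem, the eigenvalues of $D_i=A_i^TA_i$ lie in $[a,2-a]$.

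*BOMP Algorithm:*

1. Start with $T=\varnothing$ and $r=y$.
2. Add to $T$ an index maximizing $\|A_i^Tr\|$.
3. Set $r=y-A_TA_T^\dagger y$ and return to Step 2.

BOMP *succeeds* if $T=S$ after $K$ iterations, however ties are broken.

We call $x$ *isotropic* if, given $S$ and the norms $\|x_i\|$, the directions $u_i=x_i/\|x_i\|$, $i\in S$, are independent and uniform on the unit sphere. This is the spherical model of [9]. It includes the Gaussian signals simulated in [1]. The norms are arbitrary and may depend on $S$.

Let $\zeta$ be one coordinate of a uniform unit vector in $\mathbb R^d$, $d\ge3$, and write $\kappa=\kappa_d$. The density of $\zeta$ is $(d-1)\kappa(1-h^2)^{(d-3)/2}$ on $[-1,1]$, and
$$\mathbb E\zeta_+=\kappa,\qquad \mathbb E\zeta^2=\frac1d,\qquad \mathbb E\zeta^4\le\frac3{d^2},\qquad \frac1{\sqrt{2\pi d}}\le\kappa\le\frac1{2\sqrt d}.\tag{1}$$

## III. Block-Sparsity Pattern Recovery Analysis

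Following [1], write $y=A_S\tilde x+\tilde w$ with $\tilde x=x_S+A_S^\dagger w$ and $A_S^T\tilde w=0$. Define
$$\omega=\max_l\|A_l^T\tilde w\|,\qquad x_{\rm b,min}=\min_{i\in S}\|\tilde x_i\|.$$
All conditions below include the requirement $x_{\rm b,min}>0$. The main theorem of [1] guarantees success when
$$a-(2K-1)b>0,\qquad \frac{[a-(2K-1)b]^2}{a-(K-1)b}>\frac{\omega}{x_{\rm b,min}}.\tag{2}$$

Let $G=A_S^TA_S$, and suppose that
$$\lambda I\preceq G\preceq\Lambda I,\qquad 0<\lambda\le a.\tag{3}$$
Note that $\Lambda\ge1$. For $1\le j\le L$, define
$$B_jz=\sum_{l\in S\setminus\{j\}}A_j^TA_lz_l,\qquad\text{so that}\quad \|B_j\|\le b\sqrt K.$$

Suppose BOMP has chosen $T\subsetneq S$, and put $U=S\setminus T$. The residual is $A_Sz+\tilde w$, where $z_i=\tilde x_i$ on $U$ and $(Gz)_i=0$ on $T$. The largest correct correlation is $\tau=\max_i\|(Gz)_i\|$. Since
$$\tau\sum_{i\in U}\|z_i\|\ge z^TGz\ge\lambda x_{\rm b,min}\sum_{i\in U}\|z_i\|,$$
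we have $\tau\ge\lambda x_{\rm b,min}$. The next choice is therefore a new correct block whenever
$$\frac{\max_{j\notin S}\|B_jz\|}{\tau}+\frac{\omega}{\lambda x_{\rm b,min}}<1.\tag{4}$$

The first term is at most $Kb/\lambda$, because $\|z\|\le\sqrt K\tau/\lambda$. Taking the block Gershgorin bound $\lambda=a-(K-1)b$, we find that BOMP succeeds for every $d$ and every signal if
$$a-(2K-1)b>\omega/x_{\rm b,min}.\tag{5}$$
This elementary condition, which is in the spirit of [3], [5], already contains (2). Our main result replaces its coefficient $2K-1$.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is $\delta>0$, depending only on $\varepsilon$, with the following property. Let $d\ge3$ and $\eta\in(0,1)$. Let $S$ be a uniformly random $K$-subset, and let $x$ be isotropic. Put $\Lambda_0=1+\min\{Kb,\,K\|A\|^2/L\}$, and assume*
$$K/L+Kb^2\big(\Lambda_0+\log(n/\eta)\big)\le\delta.\tag{6}$$
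*Then, with probability at least $1-\eta$, BOMP succeeds simultaneously for all $w$ satisfying*
$$\begin{aligned}\text{(i)}\quad&a-\sqrt{\frac{2-a}{a}}\;\kappa_dKb\ \ge\ \frac{\omega}{x_{\rm b,min}}+\varepsilon,\\ \text{(ii)}\quad&\Lambda_0Kb^2\|A_S^\dagger w\|^2\le\delta\,x_{\rm b,min}^2.\end{aligned}$$

*Proof:* See Appendix A.

Since $\Lambda_0\le1+Kb$, no information about $\|A\|$ is needed. Condition (i) forces $Kb\le\sqrt{2\pi d}$. Hence, for fixed $\eta$, condition (6) eventually holds throughout the range allowed by (i) whenever
$$K/L\to0,\qquad b\,(d+\sqrt d\log n)\to0.\tag{7}$$

Condition (ii) keeps the noise from realigning the random directions. Under (7) it holds with high probability whenever $\|w\|=O(x_{\rm b,min})$. For fixed $d$, it suffices that $\|A_S^\dagger w\|$ be a small multiple of $\sqrt K\,x_{\rm b,min}$.

Theorem 1 rests on the following statement about a fixed support.

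**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is $\delta'>0$, depending only on $\varepsilon$, with the following property. Let $d\ge3$ and $\eta\in(0,1)$. Let $S$ satisfy (3), and let $x$ be isotropic. With probability at least $1-\eta$, BOMP succeeds for all $w$ such that*
$$\lambda-\frac{\sqrt{\lambda(2-a)}}{a}\,\kappa_dKb\ge\frac{\omega}{x_{\rm b,min}}+\varepsilon,\tag{8}$$
$$\Lambda Kb^2\left(1+\frac{\log(n/\eta)}d+\frac{\|A_S^\dagger w\|^2}{x_{\rm b,min}^2}\right)\le\delta'.\tag{9}$$

*Proof:* See Appendix B.

The converse is as follows.

**Theorem 3.** *Let $K\to\infty$. Let the integers $d\ge3$ and $N$ depend on $K$, with $K/N\to0$, and put $b=N^{-1/2}$. In each case below, there are a dictionary with $m<n$, $\nu=0$, $d\mu_{\rm B}=b$ and $N<L\le2N+2$, and an isotropic signal on a uniformly random support, for which BOMP fails with probability tending to one.*

*(a) We have $\kappa_dKb+\omega_0\ge1+\varepsilon$, where $\omega_0\ge0$ is prescribed and $\varepsilon>0$ is fixed. In this case $\|A\|^2\le3$, all active blocks have norm one, and the noise satisfies $A_S^\dagger w=0$ and $\omega=\omega_0$.*

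*(b) We have $K^2b^3\to\infty$. In this case $w=0$.*

*Proof:* See Appendix E.

## IV. Discussions

Take $\nu=0$. In the regime (7), Theorems 1 and 3(a) identify the boundary of guaranteed recovery as the line
$$\kappa_dKd\mu_{\rm B}+\omega/x_{\rm b,min}=1.$$
The guarantees of [1], [4], [5] stop at $Kd\mu_{\rm B}\approx1/2$, where they tolerate no noise. At that same sparsity, Theorem 1 permits $\omega/x_{\rm b,min}$ up to nearly $1-\kappa_d/2\ge7/8$.

The new range cannot be reached through restricted isometry. For example, if $A_i^TA_l=bI$ for distinct $i,l\in S$, then $\|G-I\|=(K-1)b$. Near the threshold this is about $1/\kappa_d\ge4$, far above the level required in [6], [7]. Theorem 1 still applies.

Theorem 3(b) shows that the term $K^2b^3$ in (6) cannot be dropped. If $K/L$ is small and $\log n=O(b^{-1/2})$, the sparsity guaranteed by block-coherence alone therefore has exact order
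$$\min\{\sqrt d/b,\ b^{-3/2}\}$$
for all $d\ge3$.

Theorem 2 also helps when the support is arbitrary. Suppose $b\log n\to0$, and take $\lambda=1-Kb$ and $\Lambda=2$. Noiseless recovery then holds with high probability on any given support if $Kb$ stays a fixed amount below $2/(1+\sqrt{1+4\kappa_d^2})$. No algorithm has such a guarantee at $Kb=1$. Indeed, let $A=\Phi\otimes I_d$, where the $K+1$ columns of $\Phi$ form a regular simplex. Then $b=1/K$, and any $K$ blocks span the same space.

Chi and Calderbank [13] state a scalar guarantee under an additional average coherence hypothesis. Their argument applies an estimate for a fixed vector to vectors selected by the algorithm. Theorem 3(a) exploits exactly this dependence, and we do not use their result.

The main step of our proof passes to a measure with small relative entropy and small covariance. This principle comes from mean-field approximation [14], [15]. We combine it with an inequality for spherical caps, which produces the constant $\kappa_d$. That inequality needs $d\ge3$. We do not settle $d=1,2$, and we do not claim that the dependence on $\nu>0$ is optimal.

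## V. Numerical Results

The table gives the asymptotic noiseless limits on $Kd\mu_{\rm B}$ for $\nu=0$. The entries are evaluations of the formulas above, not simulations. The constants $\delta,\delta'$ have not been optimized, so the last two rows should not be read as guarantees for small dictionaries.

| | $d=3$ | $d=4$ | $d=8$ | $d=16$ |
|---|---|---|---|---|
| All signals [1], [4], [5] | 0.5 | 0.5 | 0.5 | 0.5 |
| Isotropic, any support (Theorem 2) | 0.944 | 0.959 | 0.980 | 0.990 |
| Isotropic, random support (Theorem 1, sharp) | 4 | 4.71 | 6.87 | 9.87 |

## VI. Conclusion

For generic signals and orthonormal blocks of length $d\ge3$, the coefficient $2K-1$ in the coherence condition for BOMP can be replaced asymptotically by $\kappa_dK$, and by nothing smaller. The whole remaining margin is available for noise.

## Appendix A: Proof of Theorem 1

In this appendix $C$ denotes absolute constants. Put $p=K/L$, $\ell=\log(n/\eta)$ and $\varsigma=p+b\sqrt{K\ell}$. We first show that, with probability at least $1-\eta/2$,
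$$(a-C\varsigma)I\preceq G\preceq(2+C\varsigma+Cp\|A\|^2)I.\tag{10}$$
If $\ell\ge K$, this follows from the block Gershgorin bound. Assume therefore that $\ell<K$. We follow the random submatrix argument of [16], [10], and then truncate the spectrum to remove $\|A\|$ from the lower bound.

Let $R,R'$ be independent coordinate projections, each retaining every block independently with probability $p$. Put $q=2\ell$ and $|X|_q=(\mathbb E\|X\|^q)^{1/q}$.

The matrix Chernoff bound [17] concerns independent positive semidefinite matrices $X_l$ of size at most $n$ and norm at most $c$. It states that
$$\mathbb P\Big(\Big\|\sum X_l\Big\|\ge s\Big)\le n(e\mu/s)^{s/c}\qquad\text{for } s\ge\mu=\Big\|\sum\mathbb EX_l\Big\|.$$
Let $Y$ be fixed, with at most $n$ rows and with column blocks $Y_l$. Integrating this bound for $YRY^T$ gives
$$|YR|_q\le C\big(\sqrt p\,\|Y\|+\sqrt q\max_l\|Y_l\|\big).\tag{11}$$

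Let $M$ be symmetric, with blocks $\|M_{il}\|\le\beta$ and column blocks $\|M_l\|\le v$. Applying (11) first to $R'$ and then to $R$ yields
$$|RMR'|_q\le C\big(\sqrt p\,|RM|_q+\sqrt q\,L^{1/q}\max_l|RM_l|_q\big)\le C\big(p\|M\|+v\sqrt{pq}+q\beta\big).$$

Let $M_0$ be $M$ with its diagonal blocks removed. Then $M_0=4\,\mathbb E[JM_0(I-J)]$, where $J$ retains each block independently with probability $1/2$. Given $J$, the projections $RJ$ and $R(I-J)$ are independent. Jensen's inequality thus gives $|RM_0R|_q\le4|RM_0R'|_q$, and so $|RMR|_q\le5\beta+4|RMR'|_q$.

The norm of a principal submatrix is monotone in its index set, and $R$ retains at least $K$ blocks with probability at least $1/2$. By Markov's inequality, except with probability $2e^{-q}\le\eta/4$,
$$\|M_{SS}\|\le C\big(p\|M\|+v\sqrt{p\ell}+\ell\beta\big).\tag{12}$$

Now let $H=A^TA-\operatorname{diag}(D_1,\dots,D_L)$. Then $H\succeq-2I$, $\|H\|\le\|A\|^2$ and $\|H_l\|\le b\sqrt L$. Taking $M=H$ in (12) gives the upper bound in (10).

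For the lower bound, let $H'$ be the spectral part of $H$ on eigenvalues exceeding $\theta=b\sqrt{K\ell}/p$. Since $0\preceq H'\preceq H^2/\theta$, every block of $H'$ has norm at most $Lb^2/\theta=b\sqrt{K/\ell}$. Take $M=H-H'$, so that $M^2\preceq H^2$. Then (12) applies with
$$\|M\|\le\theta+2,\qquad v=b\sqrt L,\qquad\beta=2b\sqrt{K/\ell}.$$
Hence $G\succeq aI+M_{SS}\succeq(a-C\varsigma)I$, which proves (10).

We may assume $a\ge\varepsilon$ and $\kappa Kb\le1$, since otherwise (i) never holds. Then $\Lambda_0\le2d$ by (1). For small $\delta$, (10) and the Gershgorin bound $\|G\|\le2+Kb$ give (3) with $\lambda=a-\varepsilon/2$ and $\Lambda=C\Lambda_0$.

Condition (i) implies (8) with $\varepsilon/2$. By (6) and (ii), the left side of (9), with $\eta/2$ in place of $\eta$, is at most $C\delta$. Theorem 2, applied conditionally on $S$, completes the proof. ∎

## Appendix B: Proof of Theorem 2

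Here and in Appendix C, $C$ denotes constants depending only on $\varepsilon$. Put
$$\gamma=\frac{\sqrt{2-a}}{a\sqrt\lambda}\,\kappa Kb.$$
Condition (8) implies $\lambda\ge\varepsilon$ and
$$\gamma+\frac{\omega}{\lambda x_{\rm b,min}}\le1-\varepsilon.\tag{13}$$
We may therefore assume that $\lambda\ge\varepsilon$, that $\gamma\le1-\varepsilon$, and that (9) holds without its noise term.

**Lemma 1.** *Fix $\rho\in[0,2/a]^S$, numbers $\xi,\ell>0$, and an index $j$. Let $\mathcal Z(u)$ be the set of $z$ such that*
$$\max_i\|(Gz)_i\|\le1,\qquad\sum_{i:\,(Gz)_i\ne0}\|z_i-\rho_iu_i\|^2<\xi^2.$$
*Suppose $\Lambda Kb^2(1+\ell/d+\xi^2)\le t^{12}$, where $t>0$ is sufficiently small in terms of $\varepsilon$. Then, with probability at least $1-e^{-\ell}$, every $z\in\mathcal Z(u)$ satisfies $\|B_jz\|\le\gamma+Ct$.*

The lemma is proved in Appendix C. Fix $t$ so small that it applies and $\gamma':=\gamma+Ct<\gamma+\varepsilon\le1$.

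Condition on the block norms. For $\sigma>0$, let
$$\rho_i(\sigma)=\min\{\|x_i\|/\sigma,\ 2/a\}.$$
These coordinates are continuous and nonincreasing in $\sigma$. The $\ell_1$ distance between two points of this curve is therefore the difference of their coordinate sums. Choosing one point for each attained integer sum gives a net of at most $2K/a$ points that approximates the whole curve within Euclidean distance one.

Apply Lemma 1 to every net point and every $j\le L$, with
$$\ell=\log\frac{2KL}{a\eta},\qquad\xi=2+\frac1\lambda\sqrt{\frac{\delta'}{\Lambda Kb^2}}.$$
We have $\Lambda Kb^2(1+\ell/d+\xi^2)\le C\delta'$, which is at most $t^{12}$ for small $\delta'$. All the conclusions hold together with probability at least $1-\eta$. We work on this event.

Let $w$ satisfy (8) and (9), and let $T,U,z,\tau$ be as in Section III. Set
$$\sigma=\max\Big\{\tau,\ \frac a2\max_{i\in U}\|z_i\|\Big\}\ge\lambda x_{\rm b,min}.$$
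For $i\in U$, the vector $z_i/\sigma$ lies in the ball of radius $2/a$. The vector $\rho_i(\sigma)u_i$ is the projection of $x_i/\sigma$ onto that ball. Projection does not increase distances, so
$$\Big(\sum_{i\in U}\|z_i/\sigma-\rho_i(\sigma)u_i\|^2\Big)^{1/2}\le\frac{\|A_S^\dagger w\|}{\sigma}\le\xi-2.$$
Thus $z/\sigma\in\mathcal Z(u)$ for some net point, and $\|B_jz\|\le\gamma'\sigma$ for all $j$.

For $i\in U$, it follows that
$$a\|z_i\|\le\|D_iz_i\|=\|(Gz)_i-B_iz\|\le\tau+\gamma'\sigma<2\sigma.$$
Hence $\sigma=\tau$. Now (13) gives (4), and induction over the $K$ iterations finishes the proof. ∎

## Appendix C: Proof of Lemma 1

It suffices to prove the bound for an arbitrary measurable choice $z=z(u)\in\mathcal Z(u)$, with $C$ independent of that choice. To see this, list a countable dense subset of each of the finitely many sets
$$\{z:\ (Gz)_T=0,\ \max_i\|(Gz)_i\|\le1\},\qquad T\subseteq S.$$
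If some element of $\mathcal Z(u)$ violates the bound, then so does a listed element of $\mathcal Z(u)$. Choose the first such element, and choose $z=0$ if there is none.

*Step 1: Change of measure.* Let $P$ be the law of $u$. Put $X=G^{1/2}z$ and $s=\Lambda/(dt^6)$. Since $X$ is bounded, the function
$$F(\theta)=\log\mathbb E_Pe^{\theta^TX}-s\|\theta\|^2/2$$
has a maximizer $\theta_*$. Let $Q$ have density proportional to $e^{\theta_*^TX}$ with respect to $P$, and put $\Theta=\|\mathbb E_QX\|$. The first- and second-order optimality conditions give
$$\mathbb E_QX=s\theta_*,\qquad\operatorname{Cov}_Q(X)\preceq sI.\tag{14}$$
Also,
$$0=F(0)\le F(\theta_*)=\frac{\Theta^2}{2s}-\mathrm{KL}(Q\|P)\le\frac{\Theta^2}{2s}.\tag{15}$$

We use the following transportation inequality [18]. Let $P$ be normalized volume on a compact connected manifold with Ricci curvature at least $c>0$. Then the quadratic Wasserstein distance satisfies $W_2^2(Q,P)\le(2/c)\,\mathrm{KL}(Q\|P)$. Our product of spheres has $c=d-2\ge d/3$. So there is a coupling $u\sim Q$, $u'\sim P$ with
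$$\mathbb E\|u-u'\|^2\le3\Theta^2/(ds).$$

In the rest of Step 1 and in Steps 2 and 3, expectations refer to this coupling, and a bar denotes a mean. Define
$$\chi_i=\mathbf 1\{(Gz)_i\ne0\},\qquad\Delta_i=\chi_i(z_i-\rho_iu_i'),\qquad W_i^2=\mathbb E\|\Delta_i\|^2,\qquad W^2=\sum_iW_i^2.$$
The definition of $\mathcal Z(u)$ gives $\|\Delta\|\le\xi+(2/a)\|u-u'\|$. Hence
$$\sqrt\Lambda\,W\le\sqrt\Lambda\,\xi+Ct^3\Theta.\tag{16}$$

Put $f_i=D_i^{-1}B_iz$ and $q_i=z_i+f_i=D_i^{-1}(Gz)_i$. Then $q_i=\chi_iq_i$ and $\|q_i\|\le1/a$. By (14), $\operatorname{Cov}(z)\preceq(s/\lambda)I$, so
$$\operatorname{Cov}(f_i)\preceq v^2I,\qquad v^2=\frac{Kb^2s}{a^2\lambda}\le\frac{Ct^6}{d}.\tag{17}$$

*Step 2: A bound for one block.* The following lemma is proved in Appendix D.

**Lemma 2.** *Let $u$ be a uniform unit vector in $\mathbb R^d$, $d\ge3$. On the same probability space, let $\chi\in\{0,1\}$ have mean $p$, and let $Y\ge0$ satisfy $\mathbb EY^2\le\sigma^2$. Suppose that, for a fixed vector $f$ and numbers $\rho,c\ge0$, we have $\|\rho u+f\|\le c+Y$ whenever $\chi=1$. Then, for every $t>0$,*
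$$\rho\,\|\mathbb E\chi u\|\le2\kappa\sqrt{p(1-p)}\,\big(c+t+6\rho\sqrt{\sigma/t}\big).$$

We claim that, for each $i\in S$,
$$(\bar z_i-\bar\Delta_i)^TD_i\bar q_i\le(2-a)\big[\kappa(1/a+Ct)+Ct^{-2}W_i\big]^2.\tag{18}$$
Let $p=\mathbb E\chi_i$. If $p=0$, then $\bar q_i=0$. If $p=1$, then $\bar z_i-\bar\Delta_i=\rho_i\mathbb Eu_i'=0$. So assume $0<p<1$.

Take expectations in $q_i=\rho_i\chi_iu_i'+\Delta_i+\chi_if_i$, and substitute $\bar f_i=\bar q_i-\bar z_i$. This gives
$$h:=(1-p)\bar q_i+p(\bar z_i-\bar\Delta_i)=\rho_i\mathbb E\chi_iu_i'+(1-p)\bar\Delta_i+\operatorname{Cov}(\chi_i,f_i).$$
The inequality $4\alpha^TD_i\beta\le(\alpha+\beta)^TD_i(\alpha+\beta)$ yields
$$(\bar z_i-\bar\Delta_i)^TD_i\bar q_i\le\frac{(2-a)\|h\|^2}{4p(1-p)}.$$

By Cauchy–Schwarz, $\|\bar\Delta_i\|\le\sqrt p\,W_i$ and $\|\operatorname{Cov}(\chi_i,f_i)\|\le v\sqrt{p(1-p)}$. When $\chi_i=1$,
$$\|\rho_iu_i'+\bar f_i\|\le1/a+\|\Delta_i\|+\|f_i-\bar f_i\|.$$
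Lemma 2 therefore applies to $u_i'$ with $c=1/a$ and $\sigma=W_i+v\sqrt d$. We obtain
$$\frac{\|h\|}{2\sqrt{p(1-p)}}\le\kappa\big(1/a+t+6\rho_i\sqrt{\sigma/t}\big)+\frac{W_i+v}2.$$
Finally, $\sqrt{\sigma/t}\le t+\sigma/t^2$. By (17) and (1), $\sigma\le W_i+Ct^3$ and $v\le C\kappa t^3$. This proves (18).

*Step 3: Summation.* Since $D_i\bar q_i=(G\bar z)_i$, the left sides of (18) sum to
$$(\bar z-\bar\Delta)^TG\bar z\ge\Theta^2-\sqrt\Lambda\,W\Theta.$$
For nonnegative numbers, $\Theta^2\le\alpha\Theta+\beta^2$ implies $\Theta\le\alpha+\beta$. Minkowski's inequality and $\Lambda\ge1$ thus give
$$\Theta\le\sqrt{2-a}\,\kappa\sqrt K\,(1/a+Ct)+Ct^{-2}\sqrt\Lambda\,W.$$
Insert (16) and move the resulting term $Ct\Theta$ to the left. For small $t$,
$$\Theta\le(1+Ct)\frac{\sqrt{2-a}}a\,\kappa\sqrt K+Ct^{-2}\sqrt\Lambda\,\xi.\tag{19}$$

*Step 4: Return to $P$.* By (15), for every $\theta$,
$$\mathbb E_Pe^{\theta^TX}\le\exp\big(\Theta^2/(2s)+s\|\theta\|^2/2\big).$$
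Let $\Pi$ project onto a $d$-dimensional space containing the row space of $B_jG^{-1/2}$. Take $\theta=\sqrt{\alpha/s}\,\Pi g$ with $0<\alpha<1$, and average over a standard Gaussian vector $g$. This gives
$$\mathbb E_Pe^{\alpha\|\Pi X\|^2/(2s)}\le e^{\Theta^2/(2s)}(1-\alpha)^{-d/2}.$$

For $c>0$, choose $1-\alpha=(1+c)^{-2}$. Markov's inequality and $\log(1+c)\le c$ give
$$P\big(\|\Pi X\|>(1+c)\sqrt{sd}\big)\le\exp\big(\Theta^2/(2s)-dc^2/2\big).$$
Take $sdc^2=\Theta^2+2s\ell$. With probability at least $1-e^{-\ell}$,
$$\|B_jz\|\le b\sqrt{K/\lambda}\,\big(\Theta+\sqrt{sd}+\sqrt{2s\ell}\big)\le(1+Ct)\gamma+Ct^4+Ct^3.$$
The last step uses (19) and the hypothesis of the lemma. Since $\gamma\le1$, the lemma follows. ∎

## Appendix D: Proof of Lemma 2

Choose $h\in[-1,1]$ with $\mathbb P(\zeta>h)=p$. Among events of probability $p$, a cap maximizes the first moment of $u$ in a given direction. Hence
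$$\|\mathbb E\chi u\|\le\mathbb E\big[\zeta\mathbf 1\{\zeta>h\}\big]=\kappa(1-h^2)^{(d-1)/2}.$$

Next we show that $(1-h^2)^{d-2}\le4p(1-p)$. By symmetry, take $h\ge0$. The right side minus the left side is
$$\psi(h)=1-\mathbb P(|\zeta|\le h)^2-(1-h^2)^{d-2},$$
and $\psi(0)=\psi(1)=0$. On $(0,1)$, differentiation shows that $\psi'(h)$ has the sign of
$$d-2-4(d-1)^2\kappa^2\int_0^1\Big(\frac{1-h^2s^2}{1-h^2}\Big)^{(d-3)/2}ds.$$
This expression is nonincreasing in $h$, because $d\ge3$. So $\psi$ is first nondecreasing and then nonincreasing, which gives $\psi\ge0$. We have proved
$$\|\mathbb E\chi u\|\le2\kappa\sqrt{p(1-p)}\sqrt{1-h^2}.\tag{20}$$

Put $c'=c+t$. Split $\chi=\chi_1+\chi_2$ with $\chi_2=\chi\mathbf 1\{Y>t\}$, and let $p_1,p_2$ be the two means. Then $p_2\le\sigma^2/t^2$. If $\rho\le c'$ or $p_2>1/4$, the lemma follows at once from (20). Assume that neither holds.

When $\chi_1=1$, we have $\|\rho u+f\|\le c'<\rho$. This forces $f\ne0$ and
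$$-2\rho u^Tf\ge\rho^2-c'^2+\|f\|^2\ge2\|f\|\sqrt{\rho^2-c'^2}.$$
Thus $u$ lies in the fixed cap $\{-u^Tf/\|f\|\ge\sqrt{1-c'^2/\rho^2}\}$. In particular, $p_1\le1/2$ and $p\le3/4$. Applying (20) to $\chi_1$ gives
$$\rho\|\mathbb E\chi_1u\|\le2\kappa c'\sqrt{p_1(1-p_1)}\le2\kappa c'(1+2p_2)\sqrt{p(1-p)}.$$

By Hölder's inequality, (1), and $\sqrt{p_2}\le2\sqrt{p(1-p)}$,
$$\|\mathbb E\chi_2u\|\le3^{1/4}d^{-1/2}p_2^{3/4}\le2\kappa\sqrt{p(1-p)}\cdot4p_2^{1/4}.$$
Combine the two bounds and use $2c'p_2+4\rho p_2^{1/4}\le6\rho\sqrt{\sigma/t}$. ∎

## Appendix E: Proof of Theorem 3

*Part (a).* We perturb an orthonormal basis so that BOMP removes the blocks according to the sign of their first coordinate.

Put $\beta=(Nd)^{-3}$. Let $\phi_1,\dots,\phi_N\in\mathbb R^N$ be unit vectors with mutual inner products $-\beta$. Split $\mathbb R^{Nd}$ into $d$ orthogonal copies of $\mathbb R^N$. For $1\le i\le N$, the first column of $A_i$ is $\phi_i$ in the first copy. For $k\ge2$, its $k$th column is the $i$th standard basis vector of the $k$th copy.

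Add a block $A_0$ whose columns are the normalized columns of $\sum_{i=1}^NA_i$, and call its first column $\phi_0$. For distinct $i,l\ge1$,
$$A_i^TA_l=-\beta e_1e_1^T,\qquad A_0^TA_i=\operatorname{diag}(b',b,\dots,b),\qquad b'=b\sqrt{1-(N-1)\beta}.$$
So $\nu=0$, $d\mu_{\rm B}=b$ and $\|A\|^2\le2+\beta$.

Let $x_i=u_i$ on $S$, and put $\zeta_i=e_1^Tu_i$. With probability tending to one, uniformly in $d$, all of the following hold:

- $0\notin S$.
- $\min_i|\zeta_i|>\beta K$, since the density of $\zeta$ is at most $d$.
- $\max_i|\zeta_i|<K^{1/3}/\sqrt d<|\sum_i\zeta_i|$, by the fourth moment bound in (1) and the Berry–Esseen theorem.
- Both $\sum_i(\zeta_i)_+$ and $\sum_i(-\zeta_i)_+$ equal $(1+o(1))\kappa K$, by (1) and Chebyshev's inequality.

Assume $\sum_i\zeta_i>0$. In the other case, reverse all signs below. Let $g$ be the component of $\phi_0$ orthogonal to the range of $A_S$, and take $w=\omega_0g/\|g\|^2$. Then $A_S^Tw=0$ and $A_0^Tw=\omega_0e_1$. By symmetry, each of the other inactive blocks has correlation
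$$\omega_0\Big\|\sum_{i=1}^N\phi_i\Big\|\Big/(N-K)\le\omega_0\sqrt N/(N-K)\le\omega_0$$
with $w$. Hence $\omega=\omega_0$.

Suppose the chosen set $T\subset S$ contains only blocks with $\zeta_i<0$. Let $Z$ be the sum of the first coordinates of the blocks of $z$. Solving $(Gz)_T=0$ gives
$$Z=\frac{\sum_{i\in U}\zeta_i}{1-|T|\beta/(1+\beta)},\qquad(Gz)_i=u_i-\beta(Z-\zeta_i)e_1\quad(i\in U).$$
Here $0<\beta(Z-\zeta_i)\le2\beta K<2|\zeta_i|$. So $\|(Gz)_i\|>1$ if $\zeta_i<0$, and $\|(Gz)_i\|<1$ if $\zeta_i>0$.

Unless it errs earlier, BOMP therefore reaches $U=\{i\in S:\zeta_i>0\}\ne\varnothing$. At that point every correct correlation is less than one. The correlation of block $0$ is at least
$$b'Z+\omega_0\ge(1-o(1))\kappa Kb+\omega_0>1.$$
So the next choice is wrong.

*Part (b).* Let $e_0,\dots,e_{2N}$ be an orthonormal basis of $\mathbb R^{2N+1}$. Put $\alpha_i=K^{-1/2}$ for $1\le i\le N$, and $\alpha_i=\sqrt b$ for $N<i\le2N$. Define
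$$\phi_i=\alpha_ie_0+\sqrt{1-\alpha_i^2}\,e_i,\qquad\psi_1=b\sum_{i=1}^Ne_i,\qquad\psi_2=b\sum_{i=N+1}^{2N}e_i.$$
Let $A=[\phi_1\ \cdots\ \phi_{2N}\ \psi_1\ \psi_2]\otimes I_d$. Since $Kb\to\infty$, eventually $d\mu_{\rm B}=b$.

With probability tending to one, $S$ avoids the last two blocks, and $T=S\cap\{1,\dots,N\}$ has $k=(1/2+o(1))K$ elements. Give the blocks of $T$ the norms $M,M^2,\dots,M^k$, and give the blocks of $U=S\setminus T$ norm one.

After any set of the $\phi_i$ is projected out, the remaining ones have squared norms at least $1-b$ and mutual inner products at most $b$ in modulus. For sufficiently large $M$, BOMP therefore either errs or selects all of $T$ first.

In the latter case, put $V=\sum_{i\in U}u_i$. Every correct correlation is now at most $1+b\|V\|$. The projection of $e_0$ onto the span of $\{\phi_i\}_{i\in T}$ is
$$\frac{K^{-1/2}}{1+(k-1)/K}\sum_{i\in T}\phi_i.$$
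So the inactive block $\psi_1\otimes I_d$ has correlation
$$(1/3+o(1))\,b^{3/2}\sqrt K\,\|V\|.\tag{21}$$

The ratio $\|V\|/\sqrt K$ is bounded away from zero in probability. Along subsequences with bounded $d$, this follows from the central limit theorem. When $d\to\infty$, it follows from $\mathbb E\|V\|^2=|U|$ and $\operatorname{Var}\|V\|^2\le2|U|^2/d$. Since $Kb\to\infty$ and $Kb^{3/2}\to\infty$, (21) exceeds $1+b\|V\|$ with probability tending to one. ∎
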